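\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CPP}{\mathcal{CPP}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\oo}{\mathbf o}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\la}{\bm\lambda}
\newcommand{\Ib}{\mathsf I}
\newcommand{\Mb}{\mathsf M}
\newcommand{\Ob}{\mathsf O}
\newcommand{\Pb}{\mathsf P}
\newcommand{\Qb}{\mathsf Q}
\newcommand{\Wb}{\mathsf W}
\newcommand{\Xb}{\mathsf X}
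\newcommand{\Yb}{\mathsf Y}
\newcommand{\Zb}{\mathsf Z}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Proving exactness of copositive underestimators\\ for optimal value functions via paraboloids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal value function of a nonconvex quadratic problem over a compact set has an exact conic representation, whose copositive dual accounts for all quadratic underestimators of that function. This is the main result of Gabl and Bomze (2024). Their proof decomposes lifted matrices into rank-one terms and then invokes conic duality theory. We give a short proof that does neither. Every point below the graph of the value function is the vertex of a paraboloid that stays below the graph. After lifting, the paraboloid is a valid linear inequality, which proves exactness, and a point of least norm supplies its dual multiplier. Parameters outside the effective domain need no separate treatment. We also recover the companion theorem on affine underestimators, and show that the limit in the description of quadratic underestimators must be taken over dual objective values rather than over multipliers.
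\end{abstract}

\section{Introduction}

Decomposition methods such as that of Benders require global lower bounds on functions of the form
\begin{equation}\label{eq:phi}
\phi(\x)\coloneqq\inf_{\y\in\R^{n_y}}\{f(\x,\y)\colon(\x,\y)\in\cF\}
\quad\text{with }\cF\subseteq\R^{n_x+n_y}.
\end{equation}
Here $f$ is quadratic, and neither $f$ nor $\cF$ has to be convex. Gabl and Bomze \cite{GB} obtain such bounds by lifting \eqref{eq:phi} to a linear problem over a convex set of matrices. Their central result, \cite[Theorem 7]{GB}, says that for compact $\cF$ the lifted problem returns $\phi(\x)$ exactly once the blocks that stand for $\x$ and $\x\x\T$ are fixed. Its dual is exact as well, and it produces every quadratic underestimator of $\phi$ in the limit \cite[Theorem 8]{GB}.

We reverse the order of this argument: the underestimators come first, and exactness follows from them. The text contains the following.
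\begin{itemize}
\item We prove the exact representation, its dual form and the description of all quadratic underestimators (Theorems~\ref{thm:exact} and~\ref{thm:all}) under the hypotheses of \cite{GB}. The whole proof consists of Proposition~\ref{prop:gap} and Section~\ref{sec:quad}. Beyond linear algebra, it uses only that continuous functions attain their extrema on compact sets.
\item We deduce the theorem on affine underestimators, \cite[Theorem 6]{GB}, from one chain of inequalities (Theorem~\ref{thm:affine}). The main result does not depend on this part.
\item The printed statement of \cite[Theorem 8]{GB} asks for convergent multipliers, whereas its proof gives convergent objective values. We prove the latter version. Example~\ref{ex} shows that necessity fails in the former.
\end{itemize}

\subsection{Relation to prior work}

The lifting is that of copositive optimization, see \cite{Burer}, and it was related to convex envelopes in \cite{Anstreicher,Yildirim}. The only proof of the main result known to us is the one in \cite{GB}, which has four ingredients:
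\begin{enumerate}
\item Carath\'eodory's theorem, to write every lifted matrix as a finite combination of feasible dyads;
\item the extreme rays of the semidefinite cone, to identify these dyads;
\item a Schur complement, to pass to diagonal constraints;
\item a separation theorem to find a dual Slater point, followed by the conic duality theorem, including its case of an infeasible primal.
\end{enumerate}
A related argument in \cite[Theorem 7]{Tents} also proceeds by decomposition and extreme rays. The facial viewpoint of \cite{KKT} could replace the second ingredient, but would leave the first and the fourth in place. Below, a bound on one quotient replaces the first two, a kernel vector replaces the third, and a single least-norm argument replaces both halves of the fourth. That argument is applied only to the problem without parameter, which is always feasible.

Our tools are classical, and the contribution lies in their arrangement. Approximation from below by paraboloids underlies quadratic penalties, augmented Lagrangian duality \cite{Rock74} and $\Phi$-convexity \cite{DK}; for penalties in conic relaxations see \cite{AKKT}. Closest in spirit are Cifuentes, Dey and Xu \cite[Theorem 3 and Remark 1]{CDX}. They reprove the theorem of \cite{Burer} for bounded feasible regions or convex objectives by constructing nearly optimal copositive solutions from penalties and a stability theorem, and they show that dual attainment can fail. Proposition~\ref{prop:gap} is a known duality statement, compare \cite{Shapiro} and \cite[Corollary 1.2]{KK}. We prove it by homogenization and the usual nearest-point proof of Gordan's alternative. The kernel step is the standard one from facial reduction.

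\section{Preliminaries and notation}

We write $\cS^n$ for the symmetric $n\times n$ matrices with inner product $\Mb\bullet\Pb=\Tr(\Mb\Pb)$, and $\cS^n_+$ for the positive semidefinite ones. The symbols $\Ib$, $\Ob$, $\oo$ and $\e_i$ denote the identity matrix, the zero matrix, the zero vector and the $i$-th unit vector. Norms are Euclidean, $\circ$ is the entrywise product, and a star marks an adjoint. A function $g$ \emph{underestimates} $\phi$ if $g\le\phi$ on $\R^{n_x}$. As usual, $\dom\phi=\{\x\colon\phi(\x)<\infty\}$, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

\subsection{The lifted representation}

Let $n\coloneqq1+n_x+n_y$ and choose $\Qb\in\cS^n$ such that $f(\x,\y)=\z\T\Qb\z$ for $\z=[1,\x\T,\y\T]\T$. The lifted feasible set and the blocks of a matrix $\Pb\in\cS^n$ are
\[
\cG\coloneqq\cl\conv\{\z\z\T\colon\z\in\{1\}\times\cF\},
\qquad
\Pb=\begin{bmatrix}x_0&\x\T&\y\T\\ \x&\Xb&\Zb\T\\ \y&\Zb&\Yb\end{bmatrix}.
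\]
Every $\Pb\in\cG$ is positive semidefinite and has $x_0=1$. To distinguish the parameter from the block $\x$, we will call it $\uu$. The projections $\cB_1(\Pb)=\x$ and $\cB_2(\Pb)=(\x,\Xb)$ satisfy $\cB_1^*(\w)=\cB_2^*(\w,\Ob)$. For $\w\in\R^{n_x}$ and $\Wb\in\cS^{n_x}$ we put
\[
\Qb_{\w,\Wb}\coloneqq\Qb-\cB_2^*(\w,\Wb),
\quad\text{so that}\quad
\Qb_{\w,\Wb}\bullet\Pb=\Qb\bullet\Pb-\w\T\x-\Wb\bullet\Xb.
\]
With $p(\Mb)\coloneqq\inf\{\Mb\bullet\Pb\colon\Pb\in\cG\}$ we have, for every set $\cF$,
\begin{equation}\label{eq:under}
\nu+\w\T\x+\x\T\Wb\x\ \text{ underestimates }\phi
\quad\Longleftrightarrow\quad
\nu\le p(\Qb_{\w,\Wb}).
\end{equation}
Indeed, the left side says that the closed convex set $\{\Pb\colon\Qb_{\w,\Wb}\bullet\Pb\ge\nu\}$ contains the dyads $\z\z\T$ with $\z\in\{1\}\times\cF$. The right side says that it contains their closed convex hull.

\subsection{Main assumptions}

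The following are the two hypotheses of \cite{GB}. Each statement below names the ones it needs.

\begin{asm}\label{as:cone}
$\cG=\{\Pb\in\CPP\colon\cA(\Pb)=\bb\}$ for a closed convex cone $\CPP\subseteq\cS^n_+$, a linear map $\cA\colon\cS^n\to\R^m$ and a vector $\bb\in\R^m$.
\end{asm}

\begin{asm}\label{as:compact}
The set $\cF$ is compact and not empty.
\end{asm}

Under Assumption~\ref{as:cone}, let $\COP$ be the dual cone of $\CPP$. The infimum of $\Mb\bullet\Pb$ over $\CPP$ is $0$ if $\Mb\in\COP$ and $-\infty$ otherwise. Thus the Lagrangian dual of $p(\Mb)$ is
\[
d(\Mb)\coloneqq\sup_{\la\in\R^m}\{\bb\T\la\colon\Mb-\cA^*(\la)\in\COP\},
\]
and the duals in Section~\ref{sec:main} arise in the same way, with multipliers $\w$ and $\Wb$ for the constraints on $\x$ and $\Xb$. We always have $d\le p$, because $\Mb\bullet\Pb-\bb\T\la=(\Mb-\cA^*(\la))\bullet\Pb\ge0$ for feasible $\Pb$ and $\la$.

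\begin{prop}\label{prop:gap}
Under Assumptions~\ref{as:cone} and~\ref{as:compact}, the values $p(\Mb)$ and $d(\Mb)$ are finite and equal for every $\Mb\in\cS^n$.
\end{prop}

\begin{proof}
The set $\cG$ is bounded and contains some $\Pb_0$, so $p(\Mb)$ is finite. Fix $\nu<p(\Mb)$. On the cone $\cK\coloneqq\CPP\times\R_+$, the linear map
\[
L(\Pb,s)\coloneqq\bigl(s\bb-\cA(\Pb),\ \Mb\bullet\Pb-s\nu\bigr)
\]
vanishes only at the origin. Indeed, a zero with $s>0$ would give a point $\Pb/s\in\cG$ of value $\nu$, while a zero with $s=0$ gives $\Pb_0+\R_+\Pb\subseteq\cG$ and hence $\Pb=\Ob$.

Since $\CPP\subseteq\cS^n_+$, the convex set $\{(\Pb,s)\in\cK\colon\Tr\Pb+s=1\}$ is compact and meets every ray of $\cK$. Let $\mathbf c=(\la,\tau)$ be the point of least norm in its image under $L$. Every point $\mathbf a$ of this convex image satisfies $\mathbf c\T(\mathbf a-\mathbf c)\ge0$, so $\mathbf c\T\mathbf a\ge\|\mathbf c\|^2>0$. By homogeneity,
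\[
\la\T\bigl(s\bb-\cA(\Pb)\bigr)+\tau\,(\Mb\bullet\Pb-s\nu)>0
\quad\text{for all nonzero }(\Pb,s)\in\cK.
\]
Inserting $(\Pb_0,1)$ gives $\tau>0$, and we rescale $(\la,\tau)$ so that $\tau=1$. Inserting $(\Pb,0)$ now gives $\Mb-\cA^*(\la)\in\COP$, and inserting $(\Ob,1)$ gives $\bb\T\la>\nu$. Hence $d(\Mb)>\nu$.
\end{proof}

\section{Underestimators from the copositive dual}\label{sec:main}

\subsection{Affine underestimators via a chain of inequalities}

Only this subsection uses outside results, namely three textbook facts from \cite[Corollary 12.1.1, Theorems 12.1 and 17.2]{Rock70}. The closed convex envelope of a function is the supremum of its affine underestimators. A proper convex function with closed epigraph equals that supremum. The convex hull of a compact set in $\R^k$ is compact.

\begin{thm}[{\cite[Theorem 6]{GB}}]\label{thm:affine}
Let Assumption~\ref{as:cone} hold with $\cF\ne\emptyset$. Put $h\coloneqq\cl\conv\phi$ and consider the primal-dual pair
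\begin{align*}
\widehat\phi(\uu)&\coloneqq\inf\{\Qb\bullet\Pb\colon\Pb\in\cG,\ \cB_1(\Pb)=\uu\},\\
\theta(\uu)&\coloneqq\sup_{\w,\la}\{\bb\T\la+\w\T\uu\colon\Qb-\cA^*(\la)-\cB_1^*(\w)\in\COP\}.
\end{align*}
\begin{enumerate}
\item $\widehat\phi$ is convex, $\widehat\phi\le\phi$, and $\conv\dom\phi\subseteq\dom\widehat\phi\subseteq\cl\conv\dom\phi$. Under Assumption~\ref{as:compact} the three sets agree.
\item $h\le\widehat\phi$, and $\emptyset\ne\dom\phi\subseteq\dom\widehat\phi\subseteq\dom h$.
\item If $\phi$ takes the value $-\infty$, then $h\equiv-\infty$, and $\widehat\phi=-\infty$ on $\relint\dom\phi$.
\item If the dual is feasible, then $h$ is proper.
\item If $\theta=\widehat\phi$, then both functions equal $h$.
\end{enumerate}
Assumption~\ref{as:compact} implies the hypotheses of 4 and 5.
\end{thm}

\begin{proof}
By \eqref{eq:under}, $d\le p$ and the definitions,
\begin{equation}\label{eq:chain}
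\theta(\uu)=\sup_{\w}\{\w\T\uu+d(\Qb_{\w,\Ob})\}
\le\sup_{\w}\{\w\T\uu+p(\Qb_{\w,\Ob})\}=h(\uu)\le\widehat\phi(\uu)\le\phi(\uu).
\end{equation}
The second inequality holds since $\w\T\uu+\Qb_{\w,\Ob}\bullet\Pb=\Qb\bullet\Pb$ whenever $\cB_1(\Pb)=\uu$, and the third since $\cG$ contains the feasible dyads. This proves 2, 4 and 5.

The strict epigraph of $\widehat\phi$ is $\{(\cB_1(\Pb),\Qb\bullet\Pb+r)\colon\Pb\in\cG,\ r>0\}$, which is convex. Moreover $\dom\widehat\phi=\cB_1(\cG)$, and the linear map $\cB_1$ sends the feasible dyads onto $\dom\phi$. This gives the inclusions in 1. They are equalities if $\cF$ is compact, because then $\conv\dom\phi$ is compact.

If $\phi(\uu_0)=-\infty$, there is no affine underestimator, so $h\equiv-\infty$. For $\uu\in\relint\dom\phi$ and small $\varepsilon>0$, the point $\uu'=\uu+\varepsilon(\uu-\uu_0)$ lies in $\dom\phi$. As $\uu=(\uu'+\varepsilon\uu_0)/(1+\varepsilon)$, convexity gives $\widehat\phi(\uu)=-\infty$. This proves 3.

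Under Assumption~\ref{as:compact}, Proposition~\ref{prop:gap} shows that the dual is feasible and that $\theta=h$ in \eqref{eq:chain}. The epigraph of $\widehat\phi$ is then a nonempty compact set plus a closed vertical ray. So $\widehat\phi$ is proper with closed epigraph, and is the supremum of its affine underestimators. These underestimate $\phi$, whence $\widehat\phi\le h=\theta$.
\end{proof}

\subsection{Quadratic underestimators via paraboloids}\label{sec:quad}

We come to the main theorem. For $\uu\in\R^{n_x}$ define, in terms of the blocks of $\Pb$,
\[
\cG_1(\uu)\coloneqq\{\Pb\in\cG\colon\x=\uu,\ \Xb=\uu\uu\T\},\qquad
\cG_2(\uu)\coloneqq\{\Pb\in\cG\colon\x=\uu,\ \Xb=\uu\uu\T,\ \Zb=\y\uu\T\}.
\]
Let $\cG_1'(\uu)$ and $\cG_2'(\uu)$ be the same sets with $\diag(\Xb)=\uu\circ\uu$ in place of $\Xb=\uu\uu\T$.

\begin{thm}[{\cite[Theorem 7]{GB} and its dual form}]\label{thm:exact}
Let Assumption~\ref{as:compact} hold and let $\uu\in\R^{n_x}$. Then the four sets above coincide, and
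\begin{equation}\label{eq:primal}
\phi(\uu)=\inf\{\Qb\bullet\Pb\colon\Pb\in\cG_1(\uu)\}.
\end{equation}
If Assumption~\ref{as:cone} holds too, then
\begin{equation}\label{eq:dual}
\phi(\uu)=\sup_{\Wb,\w,\la}\{\bb\T\la+\w\T\uu+\uu\T\Wb\uu\colon\Qb-\cA^*(\la)-\cB_2^*(\w,\Wb)\in\COP\}.
\end{equation}
Here $\Wb$ may be restricted to diagonal matrices, and even to the matrices $-t\Ib$ with $t\ge0$.
\end{thm}

\begin{proof}
Take any real $\alpha<\phi(\uu)$. The compact set $\{(\x,\y)\in\cF\colon f(\x,\y)\le\alpha\}$ has no point with $\x=\uu$, so on this set the quotient $(\alpha-f(\x,\y))/\|\x-\uu\|^2$ has an upper bound $t\ge0$. On the rest of $\cF$ we have $f>\alpha$. Therefore
\begin{equation}\label{eq:parab}
\alpha-t\|\x-\uu\|^2\le\phi(\x)\quad\text{for all }\x\in\R^{n_x}.
\end{equation}
The left side equals $\alpha$ at $\uu$. Hence $\phi(\uu)$ is the supremum of the values at $\uu$ of the quadratic underestimators of $\phi$, which by \eqref{eq:under} reads
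\begin{equation}\label{eq:key}
\phi(\uu)=\sup_{\w,\Wb}\{\w\T\uu+\uu\T\Wb\uu+p(\Qb_{\w,\Wb})\},
\end{equation}
and the matrices $\Wb=-t\Ib$ suffice.

Replacing $p$ by $d$ in \eqref{eq:key}, as Proposition~\ref{prop:gap} permits, gives \eqref{eq:dual}. For $\Pb\in\cG_1(\uu)$, each term of the supremum in \eqref{eq:key} is at most $\w\T\uu+\uu\T\Wb\uu+\Qb_{\w,\Wb}\bullet\Pb=\Qb\bullet\Pb$. This gives ``$\le$'' in \eqref{eq:primal}, and ``$\ge$'' holds because $\cG_1(\uu)$ contains the dyad of every $(\uu,\y)\in\cF$.

Finally, let $\Pb\in\cG_1'(\uu)$ and $\vv_i\coloneqq[-u_i,\e_i\T,\oo\T]\T$ for $i=1,\dots,n_x$. Then $\vv_i\T\Pb\vv_i=u_i^2-2u_i^2+u_i^2=0$, so $\Pb\vv_i=\oo$ by semidefiniteness. Thus $\Xb\e_i=u_i\uu$ and $\Zb\e_i=u_i\y$ for all $i$, that is, $\Pb\in\cG_2(\uu)$. The largest of the four sets is therefore contained in the smallest.
\end{proof}

The proof includes the case $\phi(\uu)=\infty$, where $\alpha$ ranges over all real numbers.

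\begin{rem}
In the proof of \eqref{eq:primal}, compactness serves only to obtain \eqref{eq:parab}. So \eqref{eq:primal} holds for an arbitrary set $\cF$, provided that $\phi$ is lower semicontinuous at $\uu$ and has some quadratic underestimator $g$. In that case $\phi\ge\alpha$ on a ball around $\uu$, and $(\alpha-g(\x))/\|\x-\uu\|^2$ is bounded outside the ball, which again yields \eqref{eq:parab}. The equality of the four sets needs no assumption.
\end{rem}

\subsubsection{All quadratic underestimators}

It remains to see that the feasible set of \eqref{eq:dual} misses no quadratic underestimator, convex or not. Once Proposition~\ref{prop:gap} is available, the deduction is that of \cite{GB}.

\begin{thm}[{cf.\ \cite[Theorem 8]{GB}}]\label{thm:all}
Let Assumption~\ref{as:cone} hold. The function $\nu+\w\T\x+\x\T\Wb\x$ underestimates $\phi$ if some sequence $(\la^\ell)$ in $\R^m$ satisfies
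\begin{equation}\label{eq:seq}
\Qb-\cA^*(\la^\ell)-\cB_2^*(\w,\Wb)\in\COP\ \text{ for all }\ell,
\qquad
\lim_{\ell\to\infty}\bb\T\la^\ell\in[\nu,\infty].
\end{equation}
The converse holds if $d(\Qb_{\w,\Wb})=p(\Qb_{\w,\Wb})$, in particular under Assumption~\ref{as:compact}. If in addition the supremum $d(\Qb_{\w,\Wb})$ is attained, the sequence can be chosen constant.
\end{thm}

\begin{proof}
A sequence as in \eqref{eq:seq} exists if and only if $\nu\le d(\Qb_{\w,\Wb})$. Compare this with \eqref{eq:under}, using $d\le p$ and Proposition~\ref{prop:gap}. In case of attainment, let every $\la^\ell$ be a maximizer.
\end{proof}

In \cite{GB} the limit condition is printed as $\la^\ell\to\la$ with $\bb\T\la\ge\nu$. That condition implies \eqref{eq:seq}, so its sufficiency is contained in the theorem. Since $\COP$ is closed, it also makes $\la$ itself feasible, and this cannot always be achieved under Assumptions~\ref{as:cone} and~\ref{as:compact}. We verify this on the instance of \cite[Example 4]{GB}, where non-attainment is suggested on numerical grounds.

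\begin{exmp}\label{ex}
Let $\cF=\{(x,y)\in\R^2_+\colon x+y=1\}$ and $f(x,y)=y^2$. Take the completely positive cone $\CPP=\conv\{\z\z\T\colon\z\in\R^3_+\}$ and
\[
\cA(\Pb)=(x_0,\ x+y,\ X+2Z+Y),\qquad\bb=(1,1,1).
\]
This slice is closed and convex and contains the feasible dyads. Conversely, if $\sum_i\z_i\z_i\T$ lies in it, with $\z_i=[s_i,\xi_i,\eta_i]\T\in\R^3_+$, then $\sum_i(s_i-\xi_i-\eta_i)^2=0$ and $\sum_is_i^2=1$. The sum is therefore a convex combination of feasible dyads. So both assumptions hold.

The function $1-2x+x^2$ underestimates $\phi$. Suppose that $\la=(\lambda_0,\lambda_1,\lambda_2)$ is feasible for $(w,W)=(-2,1)$ and that $\bb\T\la\ge1$. Then
\[
\rho(s,x,y)\coloneqq y^2+2sx-x^2-\lambda_0s^2-\lambda_1s(x+y)-\lambda_2(x+y)^2
\]
is nonnegative on $\R^3_+$. At both $(1,0,1)$ and $(1,1,0)$ it equals $1-\bb\T\la\le0$, so both points are minimizers and $\partial\rho/\partial s$ vanishes there. The first point gives $2\lambda_0+\lambda_1=0$ and the second gives $2\lambda_0+\lambda_1=2$, a contradiction.
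\end{exmp}

\section*{Conclusion}

The primal and the dual representation of $\phi$ both follow from identity \eqref{eq:key}, which expresses that $\phi$ is the upper envelope of the paraboloids below it. No decomposition of the matrices in $\cG$ is needed. The proof also shows that a single curvature parameter suffices for exactness of the dual. The full matrix $\Wb$ is needed only to obtain underestimators of other shapes, such as convex ones.

\end{document}
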